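\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{asp}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dv}{div}

\title{Near-Minimax Differentially Private Instrumental Variable Regression\\ with Any Number of Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

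\begin{document}
\maketitle

\begin{abstract}
We determine, up to one logarithm, the minimax error of linear \emph{instrumental variable regression} (IVaR) under $\rho$-zero-concentrated differential privacy. With $n$ sub-Gaussian samples, $p$ regressors, $q$ instruments and a well-conditioned first stage, it is
\[
\min\Big\{1,\ \sqrt{1+\frac qn}\,\Big(\sqrt{\frac pn}+\frac{p}{n\sqrt\rho}\Big)\Big\}
\]
for all $n$, $q\ge p$ and $\rho$. The logarithm affects only the privacy term, and the upper bound is attained in polynomial time. The previous guarantee, due to Liang, Jin, Balasubramanian and Lai, is of order $\sqrt{pq/n}+\sqrt p\,q^{3/2}/(n\sqrt\rho)$ up to logarithms and needs $n\gtrsim pq$. Our rate shows that instruments cost nothing, in sampling error or in privacy error, until they outnumber the samples. The lower bound holds even if only the outcomes are private. For bounded $p$ and $q=O(n)$ the logarithm is necessary, and the bounds match up to constants.
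\end{abstract}

\section{Introduction}
When a regressor $x\in\R^p$ and an outcome $y$ share a hidden cause, least squares does not recover the causal coefficient $\beta$. Instrumental variable regression (IVaR) identifies $\beta$ through a third variable $z\in\R^q$ that moves $x$ and is uncorrelated with the structural error. Often $q$ is much larger than $p$. A genetic study, for example, may use thousands of variants as instruments for one exposure. Such records are sensitive, so it matters how the cost of differential privacy \cite{DMNS} grows with $q$.

Liang, Jin, Balasubramanian and Lai \cite{LJBL} introduced private linear IVaR, and theirs is the best guarantee for it that we know of. Their algorithm \texttt{DP-2S-GD} runs noisy gradient descent on both stages of two-stage least squares (2SLS). Let $\hat\beta$ be the 2SLS estimator, and divide the privacy budget $\rho$ equally between the stages. Their Theorem 3.1 states that after $T$ steps, with probability $1-O(e^{-\tau})$,
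\begin{equation}\label{eq:old}
\|\beta^{(T)}-\hat\beta\|\lesssim \kappa_0^{T/2}+\frac{\sqrt p(\sqrt q+\sqrt\tau)^3}{n\sqrt\rho}\sqrt T+\frac{\sqrt{pq}\,(\tau+\log(pq))}{\sqrt n},
\end{equation}
where $\kappa_0<1$. It requires $n\gtrsim pq(\tau+\log(pq))^2+(\sqrt q+\sqrt\tau)^3/\sqrt\rho$ and an upper bound on $T$. They ask for a better sampling term and for lower bounds. This leads to the question answered here:
\begin{center}
\emph{What is the best accuracy of a private IVaR estimator,\\ and how does it depend on the number of instruments?}
\end{center}

The power of $q$ in the privacy term of \eqref{eq:old} reflects the release of a $q\times p$ first-stage matrix. One cannot simply keep that matrix secret and noise-free, since one record would then move every second-stage gradient, and per-sample clipping would no longer give small sensitivity. We instead write each coordinate of a $p$-dimensional gradient as a sum over pairs of records, in which instruments appear only through inner products. We replace that sum by the value of a semidefinite game. The value has small sensitivity on every dataset and is close to the sum on typical ones.

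Our \textbf{contributions} are as follows.
\begin{itemize}[leftmargin=*]
\item We give a polynomial-time private algorithm, \texttt{DP-Pair-GD}, with error $\sqrt{1+q/n}\,\big(\sqrt{p/n}+p\log(e+n\sqrt\rho)/(n\sqrt\rho)\big)$ (Theorem~\ref{thm:main}). There is no condition on the sample size, and $q$ may exceed $n$.
\item For the distance to 2SLS, the quantity in \eqref{eq:old}, we replace $\sqrt p\,q^{3/2}$ by $p$ up to a logarithm, and $\sqrt{pq/n}$ by $q/n$. This needs only $n\gtrsim q$ and holds for every $T$ (Theorem~\ref{thm:2sls}).
\item We prove a lower bound that matches the first result up to its logarithm for all $n,p,q,\rho$, and we show that the logarithm cannot be removed in general (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related work}
\textbf{Differential Privacy for Regression.} Without endogeneity the privacy cost is linear in $p$ \cite{CWZ}, and noisy gradient descent attains it up to logarithms \cite{CWZ,Brown}. For IVaR, an appendix of \cite{LJBL} also considers private sufficient statistics, with privacy error of order $q^2/(n\sqrt\rho)$. Our use of disjoint batches of growing size follows \cite{FKT}, and the proof of Theorem~\ref{thm:2sls} uses leave-one-out iterates as in \cite{MWCC}. Our lower bound belongs to the family of score and Fisher information arguments \cite{score,BCO}; the divergence theorem is used for such arguments in \cite{PH,LT}. The step specific to IVaR is a prior under which a random first stage shrinks the effective design by the factor $\sqrt{n/q}$.

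\textbf{Private Sums over Pairs.} Lipschitz extensions were brought to privacy in \cite{BBDS,KNRS}. The closest precedent for our use of them is Gaussian mean testing \cite{CKMUZ,Nar}. Narayanan \cite{Nar} controls the row sums of a Gram matrix and obtains the optimal sample size with an inefficient extension. That sample size contains a cube root of the dimension, as does \eqref{eq:samples} below. Row sums also drive the private U-statistics of \cite{CLPS}. Our game combines two earlier ideas: nested optimization over subsets of the data \cite{LRSS}, and semidefinite relaxations whose sensitivity is bounded by zeroing the variable of one record \cite{HKM,graphon}.

\textbf{Instrumental Variable Regression.} Multiplying moments from different records is the idea behind split-sample and jackknife IV \cite{AK,AIK}, and a two-sample stochastic gradient for IVaR appears in \cite{CRHB}. Without privacy and for fixed $p$, the $\sqrt q$ threshold for consistency with many instruments is well known \cite{CS,MS}. Our subject is how privacy interacts with it.

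\textit{Notations:}\quad $\|\cdot\|$ is the Euclidean or operator norm, $\one$ is the all-ones vector, $e_k$ is a coordinate vector and $\ind$ is an indicator. We put $\clip_\gamma(t)=\max\{-\gamma,\min\{t,\gamma\}\}$ and
\[
\omega_m=\sqrt{1+q/m},\qquad L=\log(e+n\sqrt\rho).
\]
The constants $c,C,c_0,c_1,\dots$, and those hidden in $\lesssim$, depend only on the number $B$ in Assumption~\ref{asp:tails}.

\section{Preliminaries}
\subsection{Privacy notions}
Neighboring datasets are obtained from each other by replacing one record.
\begin{defn}[zCDP \cite{BS}]
A mechanism $\cM$ is $\rho$-zCDP if the R\'enyi divergences satisfy $D_a(\cM(D)\|\cM(D'))\le a\rho$ for every order $a>1$ and all neighbors $D,D'$.
\end{defn}
We use three facts from \cite{BS}. Adding $N(0,v I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2v)$-zCDP. For a fixed pair of datasets, bounds on the conditional R\'enyi divergences of successive releases add up. Finally, $\rho$-zCDP implies $\mathrm{KL}(\cM(D)\|\cM(D'))\le\rho$ for neighbors.

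\subsection{IVaR Model and Assumptions}
The records $(z_i,x_i,y_i)$, $i\le n$, form the rows of $(Z,X,Y)$. They are i.i.d.\ copies of
\begin{equation}\label{eq:model}
y=\beta^\top x+\epsilon_1,\qquad x=\Theta^\top z+\epsilon_2,\qquad \Theta\in\R^{q\times p}.
\end{equation}
A random vector $\xi$ is \emph{$s$-sub-Gaussian} if $\E e^{\ip v\xi}\le e^{s^2\|v\|^2/2}$ for all $v$. This forces $\E\xi=0$.

\begin{asp}\label{asp:iv}
$q\ge p$, $\E[zz^\top]=I_q$, $\E[z\epsilon_1]=0$ and $\E[z\epsilon_2^\top]=0$.
\end{asp}
\begin{asp}\label{asp:tails}
For a known $B\ge3$, each of $z,\epsilon_1,\epsilon_2$ is $B$-sub-Gaussian, $\|\beta\|\le B$, and the singular values of $\Theta$ lie in $[1/B,B]$.
\end{asp}
Let $\mathcal P_B$ be the class of such laws. No independence among $z,\epsilon_1,\epsilon_2$ is assumed. This is the setting of \cite{LJBL}, whose proof also uses $\E[z\epsilon_2^\top]=0$ and $\sigma_{\min}(\Theta)>0$. The number $B$ collects the quantities on which the constants and tuning parameters of that paper depend.

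\begin{defn}[2SLS]
Put $\hat A=Z^\top X/n$, $\hat S=Z^\top Z/n$ and $\mu(b)=Z^\top(Y-Xb)/n$. The 2SLS estimator $\hat\beta$ solves $\hat A^\top\hat S^{-1}\mu(\hat\beta)=0$.
\end{defn}

\section{Algorithm and Theoretical Guarantees}
Write $r_j(b)=y_j-x_j^\top b$. For $i\ne j$, Assumption~\ref{asp:iv} gives
\[
\E\big[x_i\ip{z_i}{z_j}r_j(b)\big]=\Theta^\top\Theta(\beta-b).
\]
This is the negative gradient of a strongly convex quadratic with minimizer $\beta$. Each coordinate of its empirical version is proportional to $\one^\top K\one$ for a symmetric matrix $K$, in which record $i$ affects only row and column $i$. We stabilize this sum as follows.

\begin{defn}[Deletion game]
Let $\cW$ be the set of symmetric $W\in\R^{n\times n}$ with $W\succeq ww^\top$, where $w$ is the diagonal of $W$. For symmetric $K$ and $\lambda\ge1$, let
\[
F_\lambda(K)=\min_{U\in\cW}\max_{W\in\cW}\Phi_K(U,W),\qquad
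\Phi_K(U,W)=\sum_{i,j}K_{ij}U_{ij}W_{ij}+\lambda(\tr W-\tr U).
\]
Let $\tilde F_\lambda$ be a deterministic approximation with $|\tilde F_\lambda-F_\lambda|\le1$.
\end{defn}
The set $\cW$ is a compact convex relaxation of $\{ww^\top:w\in\{0,1\}^n\}$. Thus one player deletes records to lower the sum, the other deletes records to raise it, and each pays $\lambda$ per deletion.

\begin{algorithm}[ht]
\caption{\texttt{DP-Pair-GD}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} data $(Z,X,Y)$, number of iterations $T$
\State \textbf{Parameters:} step size $\alpha=1/(4B^2)$, clipping level $\gamma$, and for each $t$ a price $\lambda_t\ge1$, a budget $\rho_t$ and fixed sets $I_t,J_t\subseteq[n]$ of size $m_t$
\State $\beta^{(0)}=0$
\For{$t=0,\dots,T-1$}
\For{$k=1,\dots,p$}
\State $M_{ij}=\ind\{i\in I_t,\,j\in J_t\}\,\clip_\gamma(x_{ik})\,\ip{z_i}{z_j}\,\clip_\gamma(r_j(\beta^{(t)}))$ for $i,j\le n$
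\State $g^{(t)}_k=\tilde F_{\lambda_t}(M+M^\top)/(2m_t^2)$
\EndFor
\State Draw $\nu^{(t)}\sim N\big(0,\,2p\lambda_t^2m_t^{-4}\rho_t^{-1}I_p\big)$
\State $\beta^{(t+1)}=\Pi\big(\beta^{(t)}+\alpha(g^{(t)}+\nu^{(t)})\big)$, where $\Pi$ projects onto $\{b:\|b\|\le2B\}$
\EndFor
\State \Return $\{\beta^{(t)}\}_{t=0}^T$
\end{algorithmic}
\end{algorithm}

Put $\sigma=14B^3$ and $\kappa=1-1/(16B^4)$, and fix a sufficiently large constant $c_0$. We run Algorithm~\ref{alg} with one of two schedules.
\begin{itemize}[leftmargin=*]
\item \emph{Split schedule}, for $2T(T+1)\le n$. The $2T$ sets $I_t,J_t$ are pairwise disjoint, and
\[
m_t=\Big\lfloor\frac{n}{2(T-t)(T-t+1)}\Big\rfloor,\quad \rho_t=\rho,\quad \gamma=\sigma\sqrt{2L},\quad \lambda_t=c_0Lm_t\omega_{m_t}.
\]
Such sets exist because $\sum_{s\ge1}1/(s(s+1))=1$.
\item \emph{Full schedule}, for $T\ge1$ and $\tau\ge1$. Here $I_t=J_t=[n]$, $\rho_t=\rho/T$, $\gamma=\infty$ and $\lambda_t=c_0n(\tau+\log(nT))$.
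\end{itemize}

\begin{prop}\label{prop:privacy}
With either schedule, Algorithm~\ref{alg} is $\rho$-zCDP on arbitrary datasets. Its running time is polynomial in $n$, $q$, $T$ and the bit length of its input.
\end{prop}
The proof is in Appendix~\ref{app:privacy}. Our main result is the following.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asp:iv} and~\ref{asp:tails} hold, and use the split schedule. For every $1\le\tau\le\sqrt n$, with probability at least $1-Ce^{-\tau}$,
\begin{equation}\label{eq:main}
\|\beta^{(T)}-\beta\|\lesssim\kappa^T+\sqrt{1+\frac qn}\left(\sqrt{\frac{p+\tau}{n}}+\frac{\sqrt{p(p+\tau)}\,\log(e+n\sqrt\rho)}{n\sqrt\rho}\right).
\end{equation}
\end{thm}
The proof is in Appendix~\ref{app:main}.

\begin{rmk}
For $q\le n$ the bound is free of $q$. It also decreases in $T$, so the trade-off between optimization error and privacy error in \eqref{eq:old} disappears. The range of $\tau$ is no narrower in order than that of \eqref{eq:old}, whose sample size condition forces $\tau\lesssim\sqrt{n/(pq)}$.
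\end{rmk}

Theorem~\ref{thm:main} measures error from $\beta$, since $\hat S$ is singular when $q>n$. The next result concerns the quantity in \eqref{eq:old} itself.

\begin{thm}\label{thm:2sls}
Let Assumptions~\ref{asp:iv} and~\ref{asp:tails} hold, and use the full schedule. If $n\ge c_1(q+\tau)$, then with probability at least $1-Ce^{-\tau}$,
\begin{equation}\label{eq:2sls}
\|\beta^{(T)}-\hat\beta\|\lesssim\kappa^T+\frac{\sqrt{p(p+\tau)}\,(\tau+\log(nT))}{n\sqrt\rho}\sqrt T+\frac{q+\tau}{n}.
\end{equation}
\end{thm}
The proof is in Appendix~\ref{app:2sls}.

\begin{rmk}
The noise in \texttt{DP-2S-GD} is proportional to $q+\tau+\log(nT)$, and \cite{LJBL} suppresses this logarithm in \eqref{eq:old}. With it restored, the numerator of their privacy term is of order $\sqrt{p(q+\tau)}\,(q+\tau+\log(nT))$. Ours is never larger, and for fixed $\tau$ it is smaller by $q^{3/2}/\sqrt p$ up to a logarithm. The last term of \eqref{eq:2sls} decays as $1/n$. So for fixed $p,q,\rho$, taking $\tau=\log n$ and $T=\lceil16B^4\log n\rceil$ gives $\sqrt n(\beta^{(T)}-\hat\beta)\to0$ in probability. The private estimator then has the same limit law as 2SLS, which does not follow from \eqref{eq:old}.
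\end{rmk}

We turn to optimality. Define
\[
\mathcal R^*=\inf_{\cM\ \rho\text{-zCDP}}\ \sup_{P\in\mathcal P_B}\E\|\cM(Z,X,Y)-\beta\|,\qquad
\psi=\min\Big\{1,\ \omega_n\Big(\sqrt{\frac pn}+\frac p{n\sqrt\rho}\Big)\Big\}.
\]

\begin{thm}\label{thm:lower}
There is a universal $c>0$ such that, for all $n\ge1$, $q\ge p\ge1$ and $\rho>0$,
\[
\text{(i)}\quad\mathcal R^*\ge c\,\psi,\qquad\qquad
\text{(ii)}\quad\mathcal R^*\ge c\min\Big\{1,\frac{\log(e+n\sqrt\rho)}{n\sqrt\rho}\Big\}.
\]
Both bounds hold even for mechanisms that are $\rho$-zCDP only with respect to changing one outcome $y_i$. Bound (i) holds already for jointly Gaussian records.
\end{thm}
The proof is in Appendix~\ref{app:lower}.

\begin{coro}\label{coro}
For all $n$, $q\ge p$ and $\rho$,
\[
\psi\lesssim\mathcal R^*\lesssim\min\Big\{1,\ \omega_n\Big(\sqrt{\frac pn}+\frac{pL}{n\sqrt\rho}\Big)\Big\}.
\]
If $p=O(1)$ and $q=O(n)$, then $\mathcal R^*\asymp\min\{1,\ n^{-1/2}+L/(n\sqrt\rho)\}$.
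\end{coro}
\begin{proof}
Use the split schedule with the largest admissible $T\ge0$, so that $\kappa^T\lesssim n^{-1/2}$. This schedule does not depend on $\tau$, and the error never exceeds $3B$. Integrating \eqref{eq:main} over $\tau\le\sqrt n$ therefore gives the upper bound, with a remainder $Ce^{-\sqrt n}\lesssim n^{-1/2}$. Theorem~\ref{thm:lower} gives the rest.
\end{proof}

\begin{rmk}
Up to logarithms in its last two terms, the sample size that is necessary and sufficient for a small error $\varepsilon$ is
\begin{equation}\label{eq:samples}
\frac p{\varepsilon^2}+\frac{\sqrt{pq}}{\varepsilon}+\frac p{\varepsilon\sqrt\rho}+\Big(\frac{p^2q}{\varepsilon^2\rho}\Big)^{1/3}.
\end{equation}
The bound \eqref{eq:old} needs at least $pq/\varepsilon^2+\sqrt p\,q^{3/2}/(\varepsilon\sqrt\rho)$ samples to fall below $\varepsilon$. For constant $\varepsilon$ and $\rho$, the requirement drops from $p^2$ to about $p$ when $q=p$, and from $q^{3/2}$ to $\sqrt q$ when $p=1$.
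\end{rmk}

\section{Conclusion}
Up to one logarithm, private IVaR has the rate of private $p$-dimensional linear regression multiplied by $\sqrt{1+q/n}$. The rate is attained in polynomial time by an algorithm that, unlike \texttt{DP-2S-GD}, releases no estimate of $\Theta$. Three questions remain open. We have determined the logarithm only for bounded $p$ and $q=O(n)$. As in \cite{LJBL}, instrument strength is treated as a constant, and we have not optimized the dependence on it. Finally, each iteration solves $p$ semidefinite games. Our results are theoretical, and a fast implementation would need further work.

\appendix
\section{Proof of Proposition~\ref{prop:privacy}}\label{app:privacy}
The lemmas cited in this and the next three appendices are stated in Appendix~\ref{app:lemmas}.
\begin{proof}
Fix neighbors that differ in record $i$, and condition on the iterates up to $\beta^{(t)}$. If $i\notin I_t\cup J_t$, then step $t$ has the same law on both datasets. Otherwise, for each $k$, the two matrices $M+M^\top$ agree outside row and column $i$. By Lemma~\ref{lem:game}(a), $\tilde F_{\lambda_t}$ changes by at most $2\lambda_t+2\le4\lambda_t$. Hence $g^{(t)}$ has $\ell_2$-sensitivity at most $2\sqrt p\,\lambda_t/m_t^2$, and the step is $\rho_t$-zCDP. In both schedules $\sum_{t:\,i\in I_t\cup J_t}\rho_t\le\rho$, which proves privacy. The running time follows from Lemma~\ref{lem:game}(c).
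\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Each step uses fresh records, so Lemma~\ref{lem:step} controls its gradient. The step taken $s$ rounds before the end has an error that grows polynomially in $s$, while its effect on the output decays geometrically.

\begin{proof}
Let $\mathcal E$ be the second summand on the right of \eqref{eq:main}, and let $d_t=\|\beta^{(t)}-\beta\|\le3B$. Fix $t$, and put $s=T-t$, $m=m_t$ and $u=\tau+s$. Then
\begin{equation}\label{eq:sizes}
m\ge\frac n{8s^2},\qquad \omega_m\le3s\,\omega_n,\qquad u\le2s\tau,\qquad p+u\le2s(p+\tau).
\end{equation}
We claim that with probability at least $1-Ce^{-u}$,
\begin{equation}\label{eq:rec}
d_{t+1}\le\kappa d_t+Cs^4\mathcal E.
\end{equation}
If $p+u>m$, then $d_{t+1}\le3B\sqrt{(p+u)/m}$, and \eqref{eq:rec} follows from \eqref{eq:sizes}.

Suppose $p+u\le m$. The projection $\Pi$ is nonexpansive and fixes $\beta$, and $\|I-\alpha\Theta^\top\Theta\|\le\kappa$. Therefore
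\[
d_{t+1}\le\kappa d_t+\alpha\|g^{(t)}-\Theta^\top\Theta(\beta-\beta^{(t)})\|+\alpha\|\nu^{(t)}\|.
\]
The iterate $\beta^{(t)}$ is independent of the records in $I_t\cup J_t$. Apply Lemma~\ref{lem:step} conditionally on it, and Lemma~\ref{lem:conc}(a) to $\nu^{(t)}$. With probability at least $1-Ce^{-u}$, the last two terms sum to at most
\[
C\omega_m\left(\sqrt{\frac{p+u}m}+\frac{\sqrt p\,u}m+\sqrt p\,e^{-L}+\frac{L\sqrt{p(p+u)}}{m\sqrt\rho}\right).
\]
This is at most $Cs^4\mathcal E$, by \eqref{eq:sizes}, $\tau\le\sqrt n$ and $e^{-L}\le1/(n\sqrt\rho)$. The claim follows.

The failure probabilities sum to at most $C\sum_{s\ge1}e^{-\tau-s}\le Ce^{-\tau}$. Unrolling \eqref{eq:rec} gives
\[
d_T\le B\kappa^T+C\mathcal E\sum_{s\ge1}\kappa^{s-1}s^4\lesssim\kappa^T+\mathcal E.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:2sls}}\label{app:2sls}
We show that every game played by the algorithm has value exactly $\one^\top K\one$. The iterates now depend on all records, so we compare them with iterates that omit one record.

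\begin{proof}
Put $\delta=\sqrt{(q+\tau)/n}$, $\Lambda=\tau+\log(nT)$ and $G(b)=\hat A^\top\mu(b)$. In Steps 1--3 the constants $C$ do not depend on $c_0$.

\textbf{Step 1: the noiseless map.} By Lemma~\ref{lem:conc}(a,b), with probability at least $1-Ce^{-\tau}$,
\begin{equation}\label{eq:good}
\|Z\|,\|X\|,\|Y\|\le C\sqrt n,\qquad \|\hat A-\Theta\|,\ \|\hat S-I\|,\ \|\mu(\beta)\|\le C\delta.
\end{equation}
For large $c_1$, the singular values of $\hat A$ then lie in $[1/(2B),2B]$ and those of $\hat S$ lie in $[1/2,2]$. So $b\mapsto b+\alpha G(b)$ is a $\kappa$-contraction. Since
\[
\hat\beta-\beta=(\hat A^\top\hat S^{-1}\hat A)^{-1}\hat A^\top\hat S^{-1}\mu(\beta),
\]
we get $\|\hat\beta-\beta\|\le C\delta\le B$ and $\|\mu(\hat\beta)\|\le C\delta$. Thus $\Pi$ fixes $\hat\beta$, and the equation defining $\hat\beta$ gives
\begin{equation}\label{eq:resid}
\|G(\hat\beta)\|=\|\hat A^\top(I-\hat S^{-1})\mu(\hat\beta)\|\le C\delta^2.
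\end{equation}

\textbf{Step 2: leaving one record out.} Let $\hat A_i=\hat A-z_ix_i^\top/n$, $\mu_i(b)=\mu(b)-z_ir_i(b)/n$ and $G_i(b)=\hat A_i^\top\mu_i(b)$. Using the same noise as the algorithm, define
\[
b_i^{(0)}=0,\qquad b_i^{(t+1)}=\Pi\big(b_i^{(t)}+\alpha(G_i(b_i^{(t)})+\nu^{(t)})\big).
\]
The objects $\hat A_i$, $b_i^{(t)}$ and $\mu_i(b_i^{(t)})$ are independent of record $i$. On \eqref{eq:good} their norms are at most $C$, and $\|z_i\|,\|x_i\|\le C\sqrt n$. Apply \eqref{eq:psi2} conditionally on these objects and take a union bound. Outside a further event of probability $Ce^{-\tau}$, for all $i\le n$, $k\le p$ and $t<T$,
\begin{equation}\label{eq:loo}
|x_{ik}|,\quad |r_i(b_i^{(t)})|,\quad |\ip{z_i}{\mu_i(b_i^{(t)})}|,\quad |\ip{z_i}{\hat A_ie_k}|\ \le\ C\sqrt\Lambda.
\end{equation}
The identity $G(b)-G_i(b)=\big(\hat A^\top z_ir_i(b)+x_i\ip{z_i}{\mu_i(b)}\big)/n$ now yields
\begin{equation}\label{eq:drift}
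\|G(b_i^{(t)})-G_i(b_i^{(t)})\|\le C\sqrt{\Lambda/n}.
\end{equation}

\textbf{Step 3: the games are exact.} We prove by induction on $t$ that
\begin{equation}\label{eq:exact}
\|g^{(t)}-G(\beta^{(t)})\|\le\sqrt p/n^2.
\end{equation}
Assume this for all $s<t$. For those $s$, contraction and \eqref{eq:drift} give
\[
\|\beta^{(s+1)}-b_i^{(s+1)}\|\le\kappa\|\beta^{(s)}-b_i^{(s)}\|+C\sqrt{\Lambda/n}.
\]
Hence $\|\beta^{(t)}-b_i^{(t)}\|\le C\sqrt{\Lambda/n}$ for every $i$, with $C$ independent of $t$. Together with \eqref{eq:loo}, this shows that each of the following is at most $C\sqrt\Lambda$:
\begin{align*}
|r_i(\beta^{(t)})|&\le|r_i(b_i^{(t)})|+\|x_i\|\|\beta^{(t)}-b_i^{(t)}\|,\\
|\ip{z_i}{\mu(\beta^{(t)})}|&\le|\ip{z_i}{\mu_i(b_i^{(t)})}|+\|z_i\|^2|r_i(b_i^{(t)})|/n+\|z_i\|\|\hat A\|\|\beta^{(t)}-b_i^{(t)}\|,\\
|\ip{z_i}{\hat Ae_k}|&\le|\ip{z_i}{\hat A_ie_k}|+\|z_i\|^2|x_{ik}|/n.
\end{align*}
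The matrix $K=M+M^\top$ for coordinate $k$ at step $t$ therefore satisfies
\begin{align*}
\|K\|&\le2\|Z\|^2\max_i|x_{ik}|\max_j|r_j(\beta^{(t)})|\le Cn\Lambda,\\
|(K\one)_i|&=n\big|x_{ik}\ip{z_i}{\mu(\beta^{(t)})}+r_i(\beta^{(t)})\ip{z_i}{\hat Ae_k}\big|\le Cn\Lambda.
\end{align*}
For $c_0\ge3C$, Lemma~\ref{lem:game}(b) gives $F_{\lambda_t}(K)=\one^\top K\one=2n^2\ip{e_k}{G(\beta^{(t)})}$. This proves \eqref{eq:exact}.

\textbf{Step 4: the error recursion.} By \eqref{eq:resid}, \eqref{eq:exact} and $\sqrt p/n^2\le\delta^2$,
\[
\|\beta^{(t+1)}-\hat\beta\|\le\kappa\|\beta^{(t)}-\hat\beta\|+C\delta^2+\alpha\|\nu^{(t)}\|.
\]
By Lemma~\ref{lem:conc}(a), with probability at least $1-e^{-\tau}$ we have $\|\nu^{(T-s)}\|\lesssim\Lambda\sqrt{pT(p+\tau+s)}/(n\sqrt\rho)$ for all $1\le s\le T$. Unrolling the recursion and using $\sum_s\kappa^{s-1}\sqrt s\lesssim1$ gives \eqref{eq:2sls}.
\end{proof}

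\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For (i) we choose a prior under which, given $(Z,X)$, the outcomes follow a Gaussian linear model with some design $V$. When $q$ is large, we pick the confounding so that it nearly cancels the signal and $V$ is small. For (ii) we hide the signal in a rare event.

\begin{proof}[Proof of (i)]
Let $\beta$ be uniform on the sphere of radius $a\le1$ in $\R^p$, with $a$ chosen below. Let $z\sim N(0,I_q)$ and $\zeta\sim N(0,1)$. All variables drawn in the construction are independent.

\textbf{Case 1: $q<64(n+p)$.} Let $x$ consist of the first $p$ coordinates of $z$, and take $\epsilon_1=\zeta$. This law is in $\mathcal P_B$. Given $(Z,X,\beta)$ we have $Y\sim N(V\beta,I)$ with $V=X$. By Lemma~\ref{lem:conc}(d), $\E\|V\|\le\sqrt n+\sqrt p$.

\textbf{Case 2: $q\ge64(n+p)$.} Draw $\Theta$ with i.i.d.\ $N(0,1/q)$ entries. Take $\epsilon_2\sim N(0,I_p)$ and
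\[
\epsilon_1=\zeta-2\beta^\top\epsilon_2 .
\]
The variance of $\epsilon_1$ is at most $5\le B^2$. By Lemma~\ref{lem:conc}(d) with $t=3$, the singular values of $\Theta$ lie in $[1/2,3/2]$ with probability at least $7/8$. On that event the law of a record given $(\Theta,\beta)$ is in $\mathcal P_B$.

Let $E_2$ be the matrix of first-stage errors. Put $X'=Z\Theta-E_2$ and $H=ZZ^\top/q$. Then $X=Z\Theta+E_2$ and $Y=X'\beta+(\zeta_i)_{i\le n}$. Given $Z$, the $p$ column pairs $(Xe_k,X'e_k)$ are i.i.d.\ centered Gaussian. Both columns have covariance $H+I$, and their cross-covariance is $H-I$. So given $(Z,X)$, the matrix $X'$ has mean
\[
V=(H-I)(H+I)^{-1}X,
\]
and its columns are independent Gaussians with covariance $4H(H+I)^{-1}$. Since $\|\beta\|=a$,
\[
Y\mid Z,X,\beta\ \sim\ N\big(V\beta,\ I+4a^2H(H+I)^{-1}\big).
\]
The matrix $(H+I)^{-1/2}X$ is standard Gaussian and independent of $Z$. Integrating the tail bound of Lemma~\ref{lem:conc}(d) for $Z^\top$ gives $\E\|H-I\|\le C\sqrt{n/q}$. Hence
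\[
\E\|V\|\le C\sqrt{n/q}\,(\sqrt n+\sqrt p).
\]

\textbf{Both cases.} The vector $\beta$ is independent of $(Z,X)$, and $\bar v=\E\|V\|$ does not depend on $a$. If $p\le n$ then $\bar v\le C\sqrt n/\omega_n$, and if $p>n$ then $\bar v\le C\sqrt p$, with $C$ universal. Put $D=\min\{p,2\rho n\}$, and note that $p/\sqrt{nD}=\max\{\sqrt{p/n},\,p/(n\sqrt{2\rho})\}$. In either case,
\[
a:=\min\Big\{1,\frac p{2\bar v\sqrt D}\Big\}\ge c\,\psi.
\]
Project the output of $\cM$ onto the ball of radius $a$. This preserves privacy and does not increase the error. Lemma~\ref{lem:gauss}, applied conditionally on $(Z,X)$, gives $\E\ip\beta\cM\le a^3\bar v\sqrt D/p\le a^2/2$. Therefore
\[
\E\|\cM-\beta\|\ge\E\ip{\beta/a}{\beta-\cM}\ge a/2.
\]
Laws outside $\mathcal P_B$ have prior probability at most $1/8$ and loss at most $2a$. So the supremum of the risk over $\mathcal P_B$ is at least $a/4$.
\end{proof}

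\begin{proof}[Proof of (ii)]
Take $z\sim N(0,I_q)$, let $x$ consist of its first $p$ coordinates, and let $\zeta$ be its first coordinate. Put $\eta=1/(2\max\{1,n\sqrt\rho\})$ and choose $h$ with $\Pr(|\zeta|>h)=\eta$. Since $\eta\le1/2$, Gaussian tail estimates give $h^2\ge c\log(1/\eta)$.

Under $P_0$ let $y=0$, so that $\beta=0$. Under $P_1$ let $y=\zeta\,\ind\{|\zeta|>h\}$. Then \eqref{eq:model} holds with
\[
\beta=be_1,\qquad b=\E[\zeta^2\ind\{|\zeta|>h\}]\in[\eta h^2,1],\qquad \epsilon_1=\zeta(\ind\{|\zeta|>h\}-b).
\]
We have $\E[z\epsilon_1]=0$. Also $\epsilon_1$ is symmetric with $|\epsilon_1|\le|\zeta|$, so it is $1$-sub-Gaussian. Thus $P_0,P_1\in\mathcal P_B$.

Couple the two samples through the same $(Z,X)$. They differ in $n\eta$ outcomes on average. By Pinsker's inequality, changing one outcome moves the output law by at most $\sqrt{\rho/2}$ in total variation. So the two output laws are within $n\eta\sqrt{\rho/2}\le1/2$ of each other. The two risks therefore sum to at least $b/2$, and $b\ge c\eta\log(1/\eta)\ge c'\min\{1,L/(n\sqrt\rho)\}$.
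\end{proof}

\section{Supporting Lemmas}\label{app:lemmas}
\begin{lemma}[Deletion game]\label{lem:game}
Let $K,K'\in\R^{n\times n}$ be symmetric.
\begin{enumerate}[label=(\alph*)]
\item If $K$ and $K'$ agree outside row and column $i$, then $|F_\lambda(K)-F_\lambda(K')|\le2\lambda$.
\item $|F_\lambda(K)-\one^\top K\one|\le\sum_{i=1}^n\big(\|K\|+2|(K\one)_i|-\lambda\big)_+$.
\item $F_\lambda(K)$ can be computed to additive error $1$ in deterministic polynomial time.
\end{enumerate}
\end{lemma}

Write $\|\xi\|_{\psi_2}\le\sigma$ if $\E\exp(\ip v\xi^2/\sigma^2)\le2$ for all unit vectors $v$. An $s$-sub-Gaussian vector has $\|\xi\|_{\psi_2}\le2s$, and sub-Gaussian parameters add under arbitrary dependence. So $x$ is $2B^2$-sub-Gaussian, and for fixed $\|b\|\le2B$ the residual $r(b)=\epsilon_1+x^\top(\beta-b)$ is $7B^3$-sub-Gaussian. With $\sigma=14B^3$ this gives
\begin{equation}\label{eq:psi2}
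\|z\|_{\psi_2},\ \|\Theta^\top z\|_{\psi_2},\ \|x\|_{\psi_2},\ \|r(b)\|_{\psi_2}\le\sigma.
\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
Let $u\ge1$. Here $C$ is universal, and each bound on a random quantity in (a)--(c) holds with probability at least $1-e^{-u}$.
\begin{enumerate}[label=(\alph*)]
\item If $Q\in\R^{d_1\times d_2}$ and $v^\top Qw$ is $s$-sub-Gaussian for all unit $v,w$, then $\|Q\|\le Cs\sqrt{d_1+d_2+u}$.
\item Let $(U_i,V_i)\in\R^{d_1}\times\R^{d_2}$, $i\le m$, be i.i.d.\ pairs with $\|U_i\|_{\psi_2},\|V_i\|_{\psi_2}\le\sigma$. With $d=d_1+d_2+u$,
\[
\Big\|\frac1m\sum_iU_iV_i^\top-\E U_1V_1^\top\Big\|\le C\sigma^2\big(\sqrt{d/m}+d/m\big).
\]
\item In (b) let $d_1=d_2=1$. Put $\gamma=\sigma\sqrt{2L}$ and $\chi(U,V)=|UV|\,\ind\{\max(|U|,|V|)>\gamma\}$. Then $\E\chi(U_1,V_1)\le8\sigma^2e^{-L}$, and $\sum_i\chi(U_i,V_i)\le2\sigma^2(4me^{-L}+u)$.
\item A standard Gaussian $d_1\times d_2$ matrix with $d_1\ge d_2$ has expected norm at most $\sqrt{d_1}+\sqrt{d_2}$. With probability at least $1-2e^{-t^2/2}$, its singular values are within $\sqrt{d_2}+t$ of $\sqrt{d_1}$.
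\end{enumerate}
\end{lemma}

\begin{lemma}[One split step]\label{lem:step}
Let Assumptions~\ref{asp:iv} and~\ref{asp:tails} hold, and fix $\|b\|\le2B$. Let $g$ be the vector that Algorithm~\ref{alg} computes at the iterate $b$ from disjoint sets $I,J$ of size $m$, with $\gamma=\sigma\sqrt{2L}$ and $\lambda=c_0Lm\omega_m$. If $u\ge1$ and $p+u\le m$, then with probability at least $1-Ce^{-u}$,
\[
\|g-\Theta^\top\Theta(\beta-b)\|\le C\omega_m\left(\sqrt{\frac{p+u}m}+\frac{\sqrt p\,u}m+\sqrt p\,e^{-L}\right).
\]
\end{lemma}

\begin{lemma}[Private outcomes in a Gaussian linear model]\label{lem:gauss}
Fix $V\in\R^{n\times p}$, $\Sigma\succeq I_n$ and $a>0$. Let $\beta$ be uniform on the sphere of radius $a$, and let $Y\mid\beta\sim N(V\beta,\Sigma)$. Suppose that $\|\cM(Y)\|\le a$ and that $\cM$ is $\rho$-zCDP with respect to changing one coordinate of $Y$. Then
\[
\E\ip\beta{\cM(Y)}\le\frac{a^3}p\|V\|\sqrt{\min\{p,2\rho n\}}.
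\]
\end{lemma}

\section{Proof of Supporting Lemmas}
\subsection{Proof of Lemma~\ref{lem:game}}
\begin{proof}
For $W\in\cW$ we have $w_i\ge w_i^2$, so $w\in[0,1]^n$. The set $\cW$ contains $\one\one^\top$. It is closed under the map $W\mapsto W^{-i}$ that zeroes row and column $i$, because that map is a congruence by a diagonal projection.

(a) Let $U$ attain the minimum for $K$. For every $W\in\cW$,
\[
\Phi_{K'}(U^{-i},W)=\Phi_K(U,W^{-i})+\lambda(U_{ii}+W_{ii})\le F_\lambda(K)+2\lambda.
\]
So $F_\lambda(K')\le F_\lambda(K)+2\lambda$. Now exchange $K$ and $K'$.

(b) Denote the right side by $\Delta$. For $W\in\cW$ put $v=\one-w$ and $Q=W-ww^\top+vv^\top$. Then $Q\succeq0$, $Q_{ii}=v_i$, and $W-\one\one^\top=Q-v\one^\top-\one v^\top$. Since $|\tr(KQ)|\le\|K\|\tr Q$ and $0\le v_i\le1$,
\[
|\tr(KW)-\one^\top K\one|\le\sum_iv_i\big(\|K\|+2|(K\one)_i|\big)\le\lambda(n-\tr W)+\Delta.
\]
Consequently, for all $U,W\in\cW$,
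\[
\Phi_K(\one\one^\top,W)\le\one^\top K\one+\Delta,\qquad \Phi_K(U,\one\one^\top)\ge\one^\top K\one-\Delta.
\]
These inequalities bound $F_\lambda(K)$ from above and below.

(c) By the Schur complement, $W\in\cW$ if and only if $\left(\begin{smallmatrix}1&w^\top\\ w&W\end{smallmatrix}\right)\succeq0$. So $\cW$ is convex and has a polynomial-time membership test. In Frobenius norm, it lies in the ball of radius $n$ about $0$ and contains the ball of radius $1/(12\sqrt n)$ about $(\one\one^\top+I)/4$. Over such a body, the ellipsoid method minimizes a convex function given by an approximate evaluation oracle, in time polynomial in the input length and the number of accuracy bits \cite[Section 4.3]{GLS}. Apply it first to the affine function $-\Phi_K(U,\cdot)$. This evaluates the convex function $U\mapsto\max_W\Phi_K(U,W)$, which a second application minimizes.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}
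\begin{proof}
The norm of a $d_1\times d_2$ matrix is at most twice the maximum of its bilinear form over a pair of $1/4$-nets, of sizes at most $9^{d_1}$ and $9^{d_2}$ \cite[Section 4.4]{Ver}. A union bound with the sub-Gaussian tail gives (a). For (b), each product $\ip v{U_i}\ip w{V_i}$ has sub-exponential norm at most $\sigma^2$, so the same union bound applies with Bernstein's inequality \cite[Section 2.8]{Ver}. Part (d) is \cite[Theorem II.13]{DS}.

For (c), let $R=\max(|U_1|,|V_1|)$, so that $\E e^{R^2/\sigma^2}\le4$. Then
\[
\E e^{\chi(U_1,V_1)/(2\sigma^2)}\le1+\E\big[e^{R^2/(2\sigma^2)}\ind\{R>\gamma\}\big]\le1+4e^{-\gamma^2/(2\sigma^2)}=1+4e^{-L}.
\]
The bound on the mean follows from $t\le e^t-1$. The bound on the sum follows from independence and Markov's inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Write $r_j=r_j(b)$, and let a bar denote $\clip_\gamma$. The subscripts $I$ and $J$ select rows. Put
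\[
\ell=m\omega_m=\sqrt{m(m+q)},\qquad a_k=\sum_{i\in I}\bar x_{ik}z_i,\qquad h=\sum_{j\in J}\bar r_jz_j.
\]

\textbf{Norms.} By Lemma~\ref{lem:conc}(a) and $p+u\le m$, with probability at least $1-5e^{-u}$,
\[
\|Z_I\|,\|Z_J\|\le C\sqrt{m+q},\qquad \|X_I\|,\|r_J\|\le C\sqrt m,\qquad \|Z_IZ_J^\top\|\le C\sqrt m\,\|Z_J\|.
\]
For the last bound, condition on $Z_J$. For unit $v,w\in\R^m$, the variable $v^\top Z_IZ_J^\top w=\sum_iv_i\ip{z_i}{Z_J^\top w}$ is then $B\|Z_J\|$-sub-Gaussian. Clipping does not increase absolute values, so there is a constant $C_1$, independent of $c_0$, with
\begin{equation}\label{eq:norms}
\|Z_IZ_J^\top\|,\ \|h\|,\ \max_k\|a_k\|\ \le\ C_1\ell.
\end{equation}

\textbf{Large terms.} Write $v^\circ=v/\|v\|$, with $0^\circ=0$. Define
\[
\xi_{ik}=\chi(x_{ik},\ip{z_i}{h^\circ})\quad(i\in I),\qquad \xi_{jk}=\chi(r_j,\ip{z_j}{a_k^\circ})\quad(j\in J).
\]
The vector $h$ is independent of the records in $I$, and $a_k$ is independent of those in $J$. Apply Lemma~\ref{lem:conc}(c) conditionally to each half, with $u+\log p$ in place of $u$. With probability at least $1-2e^{-u}$, for all $k$,
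\[
S_k:=\sum_{i\in I\cup J}\xi_{ik}\le4\sigma^2(4me^{-L}+u+\log p).
\]

\textbf{The game.} Let $K=M+M^\top$ be the matrix for coordinate $k$. Since $I$ and $J$ are disjoint, $\|K\|=\|M\|\le C_1\gamma^2\ell$. The row sums of $K$ are $\bar x_{ik}\ip{z_i}h$ for $i\in I$ and $\bar r_j\ip{z_j}{a_k}$ for $j\in J$. All other rows are zero. From $|UV|\le\gamma^2+\chi(U,V)$ and \eqref{eq:norms},
\[
|(K\one)_i|\le C_1\ell(\gamma^2+\xi_{ik})\qquad(i\in I\cup J).
\]
Take $c_0\ge6C_1\sigma^2$, so that $\lambda\ge3C_1\gamma^2\ell$. As $\one^\top K\one=2\ip{a_k}h$, Lemma~\ref{lem:game}(b) gives
\[
|m^2g_k-\ip{a_k}h|\le\tfrac12+C_1\ell S_k.
\]
Also $|(U-\bar U)V|\le\chi(U,V)$, so $|\ip{a_k}h-(X_I^\top Z_Ih)_k|\le C_1\ell S_k$. Combining the $p$ coordinates,
\begin{equation}\label{eq:gameerr}
\Big\|g-\frac{X_I^\top Z_Ih}{m^2}\Big\|\le C\omega_m\sqrt p\,\Big(e^{-L}+\frac{u+\log p}m\Big).
\end{equation}

\textbf{Sampling error and bias.} Apply Lemma~\ref{lem:conc}(b) to the pairs $(x_i,\ip{z_i}{h^\circ})_{i\in I}$ conditionally on $h$, and to the pairs $(\Theta^\top z_j,\bar r_j)_{j\in J}$. Both have dimensions $(p,1)$. With probability at least $1-2e^{-u}$,
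\[
\Big\|\frac{X_I^\top Z_Ih}{m^2}-\frac{\Theta^\top h}m\Big\|\le C\frac{\|h\|}m\sqrt{\frac{p+u}m},\qquad
\Big\|\frac{\Theta^\top h}m-\Theta^\top\E[z\bar r]\Big\|\le C\sqrt{\frac{p+u}m}.
\]
Finally $\E[zr]=\Theta(\beta-b)$, and by Lemma~\ref{lem:conc}(c),
\[
\|\E[z(r-\bar r)]\|\le\sup_{\|v\|=1}\E\chi(r,\ip zv)\le8\sigma^2e^{-L}.
\]
Add these bounds to \eqref{eq:gameerr}, and use $\|h\|/m\le C_1\omega_m$ and $\log p\le\sqrt m$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}
\begin{proof}
For any $b\in\R^p$, let $\E_b$ denote expectation under $Y\sim N(Vb,\Sigma)$, with the same $\Sigma$. Put $f(b)=\E_b\cM$ and $\xi=\Sigma^{-1}(Y-Vb)\sim N(0,\Sigma^{-1})$. Since $\cM$ is bounded, $f$ is smooth. Differentiating the Gaussian density gives
\begin{equation}\label{eq:div}
\dv f(b)=\E_b\ip\cM{V^\top\xi}\le a\Big(\E_b\big\|V^\top\E_b[\xi\mid\cM]\big\|^2\Big)^{1/2}.
\end{equation}
By Jensen's inequality, the last expectation is at most $\tr(V^\top\Sigma^{-1}V)\le p\|V\|^2$.

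Privacy gives a second bound. Since $\mathrm{Cov}(\xi,Y)=I$, the coordinate $\xi_i$ is independent of $Y_{-i}=(Y_j)_{j\ne i}$. Its variance $v_i$ lies in $(0,1]$, and $(\xi_i,Y_{-i})$ determines $Y$. So the laws of $\cM$ given two values of $\xi_i$ are mixtures, over the same law of $Y_{-i}$, of outputs on neighboring inputs. By joint convexity of KL their divergence is at most $\rho$. By convexity again, the mutual information of $\xi_i$ and $\cM$ is at most $\rho$.

For any law $Q$ with mean $\theta$, the variational formula for KL gives
\[
\mathrm{KL}(Q\|N(0,v_i))\ge\sup_t\,(t\theta-t^2v_i/2)=\theta^2/(2v_i).
\]
Apply this to the law of $\xi_i$ given $\cM$ and average, to get $\E_b(\E_b[\xi_i\mid\cM])^2\le2\rho$. Hence the last expectation in \eqref{eq:div} is also at most $2\rho n\|V\|^2$. We conclude that
\[
\dv f(b)\le a\|V\|\sqrt{\min\{p,2\rho n\}}\qquad\text{for all }b.
\]
Let $b'$ be uniform in the ball of radius $a$. The ratio of the volume of this ball to its surface area is $a/p$, so the divergence theorem gives $\E\ip\beta{f(\beta)}=(a^2/p)\,\E\dv f(b')$. For $p=1$ this is the fundamental theorem of calculus. The lemma follows.
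\end{proof}

\end{document}
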